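# The range of relative concentration for the spectrum of Gaussian kernel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much of the spectrum of a Gaussian kernel matrix is approximated, in relative terms, by the spectrum of the integral operator. The sample consists of $n$ independent points with a positive Lipschitz density on a smooth convex, or star-shaped, body in $\mathbb R^d$. In this setting the known relative bounds stop at the index $n^{d/(d+1)}$. We prove that the critical index is $n^{2d/(2d+1)}$. Below it, up to a logarithmic factor, every eigenvalue is relatively accurate. Above it, the $i$-th eigenvalue is too small by a factor $\exp(-\Theta(i^{2+1/d}/n^2))$, up to and including $i=n$. The same holds for analytic dot product kernels. For the uniform distribution on an interval we identify the transition exactly: the ratio of the two eigenvalues is $\exp(-i^3/3n^2)+o(1)$, uniformly over the spectrum and for every bandwidth.

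## 1 Introduction

Kernel methods such as kernel PCA and Gaussian process regression are usually analysed by replacing the eigenvalues $\lambda_i(T_n)$ of a random kernel matrix with the eigenvalues $\lambda_i$ of an integral operator. Koltchinskii and Giné [13] justified this replacement in absolute terms. For smooth kernels, however, almost all the eigenvalues lie far below $n^{-1/2}$, and the meaningful quantity is the ratio $\lambda_i(T_n)/\lambda_i$.

Braun [7] and Araya Valdivia [1] obtained *relative* bounds, in which the error scales with $\lambda_i$. A main aim of [1] is to let $i$ grow with $n$, and the Gaussian kernel is one of its examples. This leads to two questions. How far down the spectrum does the ratio stay close to one? What happens afterwards?

We answer both for the Gaussian kernel on a bounded smooth domain. The answer is governed by the parameter
$$\Delta_i:=\frac{i^{2+1/d}}{n^2}.$$
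The ratio tends to one when $\Delta_i\log^2n\to0$. It stays away from one when $\Delta_i$ is bounded below, and it equals $e^{-\Theta(\Delta_i)}$ when $\Delta_i\ge\log n$. For a uniform sample on an interval it equals $e^{-\Delta_i/3}+o(1)$ for all $i$.

The mechanism is a boundary effect. The $i$-th eigenvalue involves polynomials of degree $K\asymp i^{1/d}$. At distance $w$ from the boundary, these have about $K^dw^{-1/2}$ degrees of freedom per unit volume. The sample therefore fails to resolve them in a layer of width $w\asymp(i/n)^2$. Perturbation arguments break down as soon as this layer is wider than $K^{-2}$, that is, at $i\asymp n^{d/(d+1)}$. We show that the layer acts on the eigenvalues like a contraction of the domain by a factor $e^{-w}$. This changes $\log\lambda_i$ only by about $Kw\asymp\Delta_i$.

### Overview

Section 2 fixes the setting and reviews earlier work. Section 3 states the theorems and the propositions behind them. Section 4 compares the rates with the literature, and Section 5 gives examples. The proofs are collected in the Appendix.

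### Notation

The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the kernel and the sampling law. A subscript $\alpha$ marks dependence on a confidence level. The sample size $n$ is always assumed large enough. We write $\Pi_K$ for the real polynomials on $\mathbb R^d$ of degree at most $K$, and $\|\cdot\|_\sigma$ for the norm of $L^2(\sigma)$. For a power series $f$, its homogeneous part of degree $m$ is $f_{[m]}$ and its truncation at degree $m$ is $f_{\le m}$.

## 2 Preliminaries

Let $X_1,\dots,X_n$ be independent with law $\mu$ on $\Omega\subset\mathbb R^d$, and let $\mu_n$ be their empirical measure. A positive kernel $W$ defines the matrix and the operator
$$(T_n)_{jl}=\frac1nW(X_j,X_l),\qquad T_Wf(x)=\int W(x,y)f(y)\,d\mu(y).$$
Their eigenvalues, in decreasing order, are $\lambda_i(T_n)$ and $\lambda_i$. The orthonormal eigenfunctions of $T_W$ are $\phi_i$.

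### 2.1 Related work

Theorem 1 of [1] bounds $|\lambda_i(T_n)/\lambda_i-1|$ by a multiple of $\sqrt{\mathcal V_1(R)\log(R/\alpha)/n}$, where $R\ge i$ is a truncation level and
$$\mathcal V_1(R)=\Big\|\sum_{j\le R}\phi_j^2\Big\|_\infty .$$
Its proof shows that the sampled eigenfunctions are almost orthonormal and then applies Ostrowski's inequality. The bounds of Braun [7], Ostrovskii and Rudi [14] and Barzilai and Shamir [4] also pass through a whitened covariance matrix.

Jirak and Wahl [12] and Stankewitz and Wahl [19] obtain finer expansions under relative gap conditions. The recent work [19] assumes that the squared eigenfunctions are bounded on average in each eigenspace, and it reaches indices of order $n/\log n$ for the heat kernel on the sphere. That assumption fails in our setting (Section 4).

Belkin [5] proves upper bounds for the eigenvalues of smooth kernel matrices that hold for all samples, but they do not control the ratio. Barthelmé and Usevich [3] express the eigenvalues through Vandermonde determinants when the points are fixed and the bandwidth tends to infinity.

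## 3 Main results

We work under two hypotheses.

**$\mathrm H_\mu$.** The set $\Omega$ is the closure of a $C^2$ domain contained in the unit ball. It is star-shaped with respect to every point of some ball centred at $0$. The law $\mu$ has a strictly positive Lipschitz density on $\Omega$.

**$\mathrm H_W$.** For some strictly positive Lipschitz function $g$,
$$W(x,y)=g(x)g(y)\sum_{m\ge0}a_m\langle x,y\rangle^m,\qquad a_m>0,\qquad \limsup_{m\to\infty}\frac{a_{m+1}}{a_m}<1 .$$

The Gaussian kernel $e^{-\theta|x-y|^2/2}$ corresponds to $g(x)=e^{-\theta|x|^2/2}$ and $a_m=\theta^m/m!$. After a translation and a dilation, the hypotheses therefore cover every fixed bandwidth on every $C^2$ convex body. Nothing is assumed about eigenfunctions or spectral gaps. Put
$$\varepsilon_i:=\sqrt{\frac{(i+\log^dn)\log^3n}{n}} .$$

**Theorem 1.** *Assume $\mathrm H_\mu$ and $\mathrm H_W$. With probability at least $1-1/n$, every $i$ with $\sqrt{\Delta_i}\log n\le c$ satisfies*
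$$|\lambda_i(T_n)-\lambda_i|\lesssim\lambda_i\big(\varepsilon_i+\sqrt{\Delta_i}\,\log n\big).$$

The next theorem shows that this range is optimal up to the logarithm, and describes the rest of the spectrum.

**Theorem 2.** *Assume $\mathrm H_\mu$ and $\mathrm H_W$, and let $\alpha\in(0,1)$. For $n\ge n_0(\alpha)$, with probability at least $1-\alpha$,*
$$c\Delta_i-C\varepsilon_i\ \le\ \log\frac{\lambda_i}{\lambda_i(T_n)}\ \le\ C_\alpha(\Delta_i+\log n)\qquad\text{for all }1\le i\le n .$$

Since $\varepsilon_i=o(1+\Delta_i)$ uniformly in $i$, we obtain the following regimes.

| Index | $\lambda_i(T_n)/\lambda_i$ |
|---|---|
| $i=o\big((n/\log n)^{2d/(2d+1)}\big)$ | $1+o(1)$ |
| $i\ge t\,n^{2d/(2d+1)}$, with $t>0$ fixed | at most $\exp(-c\,t^{2+1/d})$ |
| $(n^2\log n)^{d/(2d+1)}\le i\le n$ | $\exp\big(-\Theta(i^{2+1/d}/n^2)\big)$ |

On an interval we can remove the logarithms and compute the constant.

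**Theorem 3.** *Let $\mu$ be uniform on $[-1,1]$ and $W(x,y)=e^{-\theta(x-y)^2/2}$, with $\theta>0$ fixed. Then*
$$\max_{1\le i\le n}\left|\frac{\lambda_i(T_n)}{\lambda_i}-\exp\Big(-\frac{i^3}{3n^2}\Big)\right|\longrightarrow0\quad\text{in probability}.$$
*In particular, $\lambda_i(T_n)/\lambda_i\to1$ in probability if and only if $i=o(n^{2/3})$.*

### 3.1 Three steps: approximation, dilation and sampling

**Approximation step.** Let $\mathcal H$ be the Hilbert space of power series $f=\sum_\gamma f_\gamma x^\gamma$ with
$$\|f\|_{\mathcal H}^2=\sum_\gamma\frac{\gamma!}{|\gamma|!\,a_{|\gamma|}}f_\gamma^2 .$$
Its reproducing kernel is $\sum_m a_m\langle x,y\rangle^m$. For a finite measure $\sigma$, let $\lambda_i(\sigma)$ be the $i$-th eigenvalue of the quadratic form $\|f\|_\sigma^2$ on $\mathcal H$. Let $\lambda_i^K(\sigma)$ be that of its restriction to $\Pi_K$. With $\nu=g^2\mu$ and $\nu_n=g^2\mu_n$, we have $\lambda_i=\lambda_i(\nu)$ and $\lambda_i(T_n)=\lambda_i(\nu_n)$. Let $k(i)\asymp i^{1/d}$ be the least $k\ge1$ with $\dim\Pi_k\ge i$.

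**Lemma 4.**

1. *For $k\ge1$ and $p\in\Pi_k$, we have $\|p\|_{\mathcal H}^2\le e^{Ck}a_k^{-1}\sup_\Omega p^2$.*
2. *For $k=k(i)$, we have $e^{-Ck}a_k\le\lambda_i\le Ca_k$.*
3. *For each $A\ge1$ there is $\kappa>0$ such that $\|p_{\le\kappa k}\|_{\mathcal H}^2\le e^{-\kappa k}a_k^{-1}\|p\|_\nu^2$ for all large $k$ and all $p\in\Pi_{Ak}$.*

By $\mathrm H_W$ we have $a_{m+j}\lesssim e^{-cj}a_m$. By Weyl's inequality, $\lambda_i(\sigma)-\lambda_i^K(\sigma)\le\sigma(\Omega)\sum_{m>K}a_m$. Since $\Delta_i\le i^{1/d}$, Lemma 4(2) lets us fix a constant $A_0$ such that $K=K(i):=\lceil A_0(k(i)+\log n)\rceil$ satisfies
$$0\le\lambda_i(\sigma)-\lambda_i^K(\sigma)\le n^{-1}e^{-\Delta_i}\lambda_i\qquad\text{for }\sigma\in\{\nu,\nu_n\}.\tag{1}$$

**Dilation step.** Write $D_sf(x)=f(e^{-s}x)$ and $\Omega_w=e^{-w}\Omega$. Let $h\in\Pi_K$ and $0\le w\le1$. Then $\|D_{-w}h\|_{\mathcal H}\le e^{Kw}\|h\|_{\mathcal H}$, while $\int_{\Omega_w}(D_{-w}h)^2d\nu$ equals $\|h\|_\nu^2$ up to a factor $e^{\pm Cw}$. The min–max principle gives
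$$\lambda_i^K(\nu|_{\Omega_w})\ge e^{-CKw}\lambda_i^K(\nu).\tag{2}$$

Fix $r\le1/2$ so small that $\Omega$ is star-shaped with respect to $B(0,r)$, and that every boundary point has an inner tangent ball of radius $r$ and an outer one of radius $2r$. Let $\delta(x)=r\wedge\operatorname{dist}(x,\partial\Omega)$. Each $x\in\Omega$ lies in a closed ball $B_x\subset\Omega$ of radius $r$ with $\operatorname{dist}(x,\partial B_x)=\delta(x)$. We take $B_x$ centred at $x$ if $\delta(x)=r$, and tangent at a nearest boundary point otherwise.

We remove the boundary layer with a weight. The idea of lowering the weight of points of high leverage is familiar from matrix approximation [10].

**Lemma 5.** *Let $K\ge1$ and $0\le w\le1$. There is a continuous $\omega:\Omega\to[0,1]$, which is a nondecreasing function of $\delta$ and equals $1$ on $\Omega_w$, with the following properties.*

1. *For each $x\in\Omega$ there is $q_x\in\Pi_{CK}$ with $q_x^2\le\omega$ on $B_x$ and $q_x(x)^2=\omega(x)$.*
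2. *If $0\ne p\in\Pi_K$ and $x^*$ maximizes $\omega p^2$, then $\delta(x^*)+K^{-2}\gtrsim w$.*
3. *For $p\in\Pi_K$ and $x\in\Omega$, we have $\omega(x)p(x)^2\lesssim K^d\big(w\vee\delta(x)\vee K^{-2}\big)^{-1/2}\|p\|_{\omega\nu}^2$.*

The next proposition replaces the usual growth hypotheses on the eigenfunctions. It is a quantitative form of the Rellich–Pohozaev dilation argument.

**Proposition 6.** *Let $\omega$ be as in Lemma 5 and $\sigma=\omega\nu$. Let $h$ be a combination of eigenvectors of $\|\cdot\|_\sigma^2$ on $\Pi_K$ with eigenvalues at most $\lambda$, normalized by $\lambda\|h\|_{\mathcal H}^2=1$. Then, for all $u>0$,*
$$\int_{\{\delta\le u\}}h^2\,d\sigma\lesssim Ku\log^2\Big(2+\frac1{Ku}\Big),\qquad\max_\Omega\,\omega h^2\lesssim K^d\log^2(2K).$$

These two steps and the matrix Bernstein inequality give Theorem 1.

**Sampling step.** Theorem 2 needs three facts about polynomials at random points. The first says that the sample controls a polynomial outside a layer of width $(K^d/n)^2$.

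**Proposition 7.** *There is a constant $A$ with the following property. If $K\ge\log^2n$ and $w:=A(K^d/n)^2\le1$, then with probability at least $1-n^{-3}$,*
$$\sup_{\Omega_w}|p|\le n^C\max_j|p(X_j)|\qquad\text{for all }p\in\Pi_K .$$

The second says that, in a layer of the same order, the sampled values can be cancelled by a polynomial of low degree.

**Proposition 8.** *For every $\kappa>0$ there is $c_\kappa>0$ with the following property. Let $K\le K(n)$ satisfy $K^{d+1}\ge n\log^2n$, and let $w=c_\kappa(K^d/n)^2$. With probability at least $1-n^{-3}$, there is a linear map $\mathcal R:\Pi_K\to\Pi_{\kappa K}$ such that*
$$\max_j\big|(p-\mathcal Rp)(X_j)-p(X_j)\mathbf 1_{\Omega_w}(X_j)\big|\le n^{-2}\sup_{\Omega_w}|p|\qquad\text{for all }p\in\Pi_K .$$

The third handles the bottom of the spectrum.

**Proposition 9.** *Let $M\ge M_0(\alpha)$ and $k=k(M)$. With probability at least $1-\alpha$, there are $\ell_1,\dots,\ell_M\in\Pi_k$ with $\ell_j(X_l)=\mathbf 1_{j=l}$ for $j,l\le M$ and $\sup_\Omega|\ell_j|\le e^{C_\alpha k}$.*

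For Theorem 3 we use orthogonal polynomials. Given a compactly supported measure $\sigma$ on $\mathbb R$ with more than $l$ support points, let $\pi_l$ be its monic orthogonal polynomial of degree $l$, and let $\beta_l(\sigma)=\|\pi_l\|_\sigma^2$. The Hankel determinant is $G_i(\sigma)=\beta_0(\sigma)\cdots\beta_{i-1}(\sigma)$.

**Proposition 10.** *For the Gaussian kernel on $\mathbb R$ the following hold.*

1. *We have $\lambda_{l+1}(g^2\sigma)\le a_l\beta_l(\sigma)$.*
2. *Let $l\to\infty$, and let $\sigma$, which may vary with $l$, be supported in $[-1,1]$. If the sum of the zeros of $\pi_l$ is $o(l)$, then $\lambda_{l+1}(\sigma)=(1+o(1))\,a_l\beta_l(\sigma)$.*

**Proposition 11.** *Let $\mu$ be uniform on $[-1,1]$, let $t>0$ and $i=\lfloor tn^{2/3}\rfloor$. Then*
$$n^{-2/3}\log\frac{G_i(\mu_n)}{G_i(\mu)}\longrightarrow-\frac{t^4}{12}\quad\text{in probability}.$$

## 4 Rate analysis and further related work

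Under our hypotheses the variance proxy of [1] satisfies
$$\mathcal V_1(i)\gtrsim i^{1+1/d}.\tag{3}$$
To see this, write $\phi_j=gh$ with $h\in\mathcal H$, so that $\lambda_j\|h\|_{\mathcal H}^2=1$, and let $k=k(j)$ be large. For a large constant $A$, Lemma 4(2) gives $\|h_{\le Ak}\|_\nu\le2$. By Lemma 4(3), half of $\|h\|_{\mathcal H}^2$ is then carried by degrees above $\kappa k$. The eigenvalue equation yields
$$\int h\,\langle x,\nabla h\rangle\,d\nu=\lambda_j\sum_m m\|h_{[m]}\|_{\mathcal H}^2\gtrsim k .$$
By the divergence theorem, $\int_{\partial\Omega}\phi_j^2\gtrsim j^{1/d}$. Summing over $j$ gives (3).

Consequently, any bound of order $\sqrt{\mathcal V_1(i)/n}$ is vacuous beyond $i\asymp n^{d/(d+1)}$, and the local Weyl law assumed in [19] fails. Theorem 1 raises the exponent from $1/2$ to $2/3$ for $d=1$, from $2/3$ to $4/5$ for $d=2$, and so on. Theorem 2 shows that it cannot be raised further.

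For $d=1$ the old threshold is the familiar condition $n\gtrsim K^2\log n$ for stable polynomial least squares [9]. On an equispaced grid, the behaviour beyond it is classical. Polynomials bounded on the grid can be exponentially large near the endpoints [11], but they remain controlled outside a layer of width $(K/n)^2$ [15]. This layer is the saturated region in the theory of discrete orthogonal polynomials [2]. Propositions 7 and 8 are counterparts of these facts for random points in any dimension. Proposition 11 is proved by comparison with the grid.

## 5 Illustrative examples

### 5.1 The smallest eigenvalue of a Gaussian kernel matrix

Take $i=n$ in Theorem 2, and use Lemma 4(2) with $k(n)=(d!\,n)^{1/d}+O(1)$. With probability at least $1-\alpha$,
$$\log\frac1{\lambda_n(T_n)}=\frac{(d!\,n)^{1/d}}{d}\log n+O_\alpha(n^{1/d}).$$
The logarithm of the condition number obeys the same formula. The classical estimate through the separation distance [17], which is of order $n^{-2/d}$ here, gives only the upper bound $O(n^{4/d})$.

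### 5.2 Dot product kernels on the ball

The kernels $(1-\theta\langle x,y\rangle)^{-s}$, with $0<\theta<1$ and $s>0$, satisfy $\mathrm H_W$. For them $\log(1/\lambda_i)$ grows like $i^{1/d}$, against $i^{1/d}\log i$ for the Gaussian kernel. The critical index is nevertheless the same.

### 5.3 A Gaussian sample

An example in [1] takes the Gaussian kernel on $\mathbb R$ with a Gaussian law $\mu$. The eigenvalues $\lambda_l$ then form a geometric sequence. With high probability $\max_jX_j^2\lesssim\log n$, so Proposition 10(1) gives
$$\lambda_{l+1}(T_n)\le a_l\max_j|X_j|^{2l}\le\Big(\frac{C\log n}{l}\Big)^l .$$
Relative accuracy is therefore lost at a logarithmic index. Some hypothesis like $\mathrm H_\mu$ is needed for a polynomial range.

## 6 Conclusion

For Gaussian kernel matrices on a smooth body, relative concentration holds well beyond the range of perturbation bounds, and it ends at the index $n^{2d/(2d+1)}$. Outside the setting of Theorem 3, our sufficient and necessary conditions differ by a logarithmic factor, and we do not identify the limiting profile. Domains with corners and indefinite analytic kernels are not covered.

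## Appendix A: Proofs

### A.1 Standard tools

**(T1) Geometry.** Star-shapedness gives $\delta(tx)\ge t\delta(x)+(1-t)r$ for $x\in\Omega$ and $t\in[0,1]$. Hence $\delta(tx)\ge\delta(x)$, and $\delta\ge rw/2$ on $\Omega_w$ for $w\le1$. On $\Omega\setminus\Omega_w$ we have $\delta\le w$.

**(T2) Growth of polynomials.** Let $p\in\Pi_K$. Chebyshev's inequality along rays gives
$$\sup_\Omega|p|\le e^{CK\sqrt w}\sup_{\Omega_w}|p|\quad(w\le1),\qquad\sup_{tQ}|p|\le(2t)^K\sup_Q|p|\quad(t\ge1),$$
where $tQ$ is a box $Q$ dilated about its centre. The Bernstein–Walsh inequality on a cube inside $\Omega$, together with Cauchy's estimate, bounds the coefficients: $|p_\gamma|\le s^{-|\gamma|}e^{CKs}\sup_\Omega|p|$ for $0<s\le1$.

**(T3) Remez inequality** [8]. If $Q$ is a convex body and $0\ne p\in\Pi_K$, then $\{x\in Q:|p(x)|\le t^K\sup_Q|p|\}$ has volume at most $4dt\,|Q|$.

**(T4) Caps.** Rescale a ball $B=B(z,r)$ to the unit ball, and lift it to the upper hemisphere of $\mathbb S^d$. For $x\in B$ and $\rho\le1$, let $U(x,\rho)\subset B$ be the projection of the cap of radius $\rho$ about the lift of $x$. The Jacobian of the projection is the height. Thus, with $u=\operatorname{dist}(x,\partial B)$ and $y\in U(x,\rho)$,
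$$|U(x,\rho)|\asymp\rho^d(\sqrt u+\rho),\qquad|y-x|\le r\rho,\qquad|\langle y-x,x-z\rangle|\lesssim\rho(\sqrt u+\rho).$$
On each great circle, $P\in\Pi_K$ is a trigonometric polynomial of degree at most $K$. By Bernstein's inequality, its $j$-th derivative there is at most $K^j\sup_B|P|$.

**(T5) Matrix Bernstein inequality** [21]. Consider a space of functions of dimension $O(n)$ with a Euclidean norm $N$. Put
$$\Psi(x)=\sup_{N(f)\le1}f(x)^2,\qquad v=\sup_{N(f)\le1}\int\Psi f^2d\nu .$$
With probability at least $1-n^{-3}$, every $f$ in the space satisfies
$$\Big|\int f^2d(\nu_n-\nu)\Big|\lesssim\Big(\sqrt{\frac{v\log n}n}+\frac{\|\Psi\|_\infty\log n}n\Big)N(f)^2 .$$

Finally, $V_m$ denotes the polynomial of degree $m$ with $V_m(\sin^2\vartheta)=\sin^2m\vartheta$. On $[0,1]$ it satisfies $0\le V_m(t)\le1\wedge m^2t$. It increases from $0$ to $1$ on $[0,v_m]$, where $v_m=\sin^2(\pi/2m)$.

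### A.2 Proofs of Lemmas 5 and 4

*Proof of Lemma 5.* If $w\le K^{-2}$, parts 1 and 2 hold with $\omega=q_x=1$. Otherwise let
$$t(x)=1-(1-\delta(x)/r)^2\asymp\delta(x).$$
By (T1) we can choose an integer $m\asymp w^{-1/2}$ with $t\ge v_m$ on $\Omega_w$. Set
$$\omega=V_m(t\wedge v_m)^{2l},\qquad l=\lceil K\sqrt w\rceil .$$

On $B_x=B(z,r)$, the polynomial $t_x(y)=1-|y-z|^2/r^2$ satisfies $0\le t_x\le t$, with $t_x(x)=t(x)$. Take $q_x=V_m(bt_x)^l$, where $b=1\wedge(v_m/t(x))$. Its degree is $2ml\lesssim K$, and part 1 follows from the monotonicity of $V_m$.

By (T2),
$$\omega(x^*)\sup_\Omega p^2\ge\sup_{\Omega_w}p^2\ge e^{-Cl}\sup_\Omega p^2 .$$
Hence $m^2t(x^*)\gtrsim1$, which is part 2.

In both cases, $(q_{x^*}p)^2$ attains its maximum over $B_{x^*}$ at $x^*$. By (T4), the cap $U=U(x^*,c/K)$ in this ball satisfies
$$\omega p^2\ge\tfrac14\max_\Omega\omega p^2\ \text{ on }U,\qquad|U|\asymp K^{-d}\big(\sqrt{\delta(x^*)}+K^{-1}\big).\tag{4}$$
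Together with part 2, this gives
$$\max_\Omega\omega p^2\lesssim K^d(w\vee K^{-2})^{-1/2}\|p\|_{\omega\nu}^2 ,$$
which is part 3 when $\delta(x)\le2w$.

Suppose $\delta(x)>2w$. Let $B'$ be the ball of radius $r-w$ concentric with $B_x$. Then $\omega=1$ on $B'$ and $\operatorname{dist}(x,\partial B')\ge\delta(x)/2$. Apply the last bound to the domain $B'$, with width $c\delta(x)$ in place of $w$. This gives part 3. ∎

*Proof of Lemma 4.* Part 1 follows from the coefficient bound in (T2) with $s=1$, since $a_m\gtrsim a_k$ for $m\le k$.

Lemma 5(3) with $w=0$ gives $\sup_\Omega p^2\lesssim k^{d+1}\|p\|_\nu^2$ on $\Pi_k$. Using $\Pi_k$ as a test space, we get the lower bound in part 2. For $i>1$ we have $\lambda_i^{k-1}(\nu)=0$, so $\lambda_i\lesssim\sum_{m\ge k}a_m\lesssim a_k$.

For part 3, let $\kappa\le1/2$. Then $a_m^{-1}\lesssim e^{-ck}a_k^{-1}$ for $m\le\kappa k$, and (T2) gives
$$\|p_{\le\kappa k}\|_{\mathcal H}^2\lesssim(Ak)^{2d+1}s^{-2\kappa k}e^{CAks-ck}a_k^{-1}\|p\|_\nu^2 .$$
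Choose first $s$ and then $\kappa$ small enough. ∎

### A.3 Proof of Proposition 6

We have $\|h\|_\sigma\le1$. By (T1), $\omega$ does not decrease as one moves towards the origin. A change of variables then gives, for $E\subset\Omega$ and $0\le s\le1$,
$$\|\mathbf 1_ED_sh\|_\sigma\le e^{Cs}\|\mathbf 1_{e^{-s}E}\,h\|_\sigma .\tag{5}$$
The spectral assumption implies $|\langle f,h\rangle_\sigma|\le\lambda\|f\|_{\mathcal H}\|h\|_{\mathcal H}$ for all $f\in\Pi_K$. Also $\|D_sh-h\|_{\mathcal H}\le Ks\|h\|_{\mathcal H}$. Therefore
$$\|D_sh-h\|_\sigma^2=\|D_sh\|_\sigma^2-\|h\|_\sigma^2-2\langle D_sh-h,h\rangle_\sigma\lesssim Ks .\tag{6}$$

Let $\psi(x)=\sup\{s:e^sx\in\Omega\}$. Rays cross $\partial\Omega$ transversally, so $\psi$ is $C^2$ away from $0$. For $s\ge0$, call $E=\{s\le\psi<s+\ell\}$ a *shell of width $\ell$*. Let $m(\ell)$ be the supremum of $\|\mathbf 1_Eh\|_\sigma$ over such shells.

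The shells $E$ and $e^{-\ell}E$ are disjoint, and their union is a shell of width $2\ell$. For $\ell\le1/K$, (5) and (6) give
$$\|\mathbf 1_Eh\|_\sigma\le\|\mathbf 1_{e^{-\ell}E}\,h\|_\sigma+C\sqrt{K\ell}.$$
It follows that
$$\frac{m(\ell)}{\sqrt\ell}\le\frac{m(2\ell)}{\sqrt{2\ell}}+C\sqrt K .$$
Iterate until the width exceeds $1/K$, and use $m\le1$. For all $\ell>0$ we obtain
$$m(\ell)^2\lesssim K\ell\log^2\Big(2+\frac1{K\ell}\Big).\tag{7}$$

For $u\le r/2$, the set $\{\delta\le u\}$ lies in a shell of width $Cu$, by (T1). This proves the first claim, which is trivial for larger $u$.

For the second claim, take $x^*$ and $U$ as in (4), and let $u=\delta(x^*)$. If $u\ge r/2$, then (4) gives $\max\omega h^2\lesssim K^d$.

Otherwise $B_{x^*}=B(z,r)$ touches $\partial\Omega$ at a point at distance $u$ from $x^*$. At that point $\nabla\psi$ is parallel to $x^*-z$, and $|x^*-z|\ge r/2$. By Taylor's formula and (T4), for $y\in U$,
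$$|\psi(y)-\psi(x^*)|\lesssim|\langle y-x^*,x^*-z\rangle|+\frac{u+K^{-1}}K\lesssim\ell:=\frac{\sqrt u+K^{-1}}K .$$
So $U$ lies in a shell of width $C\ell$, and $|U|\asymp K^{1-d}\ell$. By (4) and (7),
$$\max_\Omega\omega h^2\lesssim K^{d-1}\ell^{-1}m(C\ell)^2\lesssim K^d\log^2(2K).\qquad∎$$

### A.4 Proof of Theorem 1

Fix $i\le n$, and put $K=K(i)$ and $L=K^d\log^2(2K)$. Then $L\log n/n\lesssim\varepsilon_i^2$. Each event below fails with probability at most $n^{-3}$, so we may take a union bound over $i$.

*Upper bound.* Let $F\subset\Pi_K$ be spanned by the eigenvectors of $\|\cdot\|_\nu^2$ of index at least $i$. It has codimension $i-1$. By Proposition 6 with $\omega=1$,
$$\sup_\Omega h^2\lesssim L\lambda_i\|h\|_{\mathcal H}^2\qquad(h\in F).\tag{8}$$
For a given $w\in[0,1]$, apply (T5) to the functions $\mathbf 1_{\Omega_w}D_{-w}h$, with $N^2=\lambda_i\|h\|_{\mathcal H}^2$. Both $v$ and $\|\Psi\|_\infty$ are $O(L)$, so
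$$\int_{\Omega_w}(D_{-w}h)^2d\nu_n\le e^{C(\varepsilon_i+w)}\lambda_i\|h\|_{\mathcal H}^2\qquad(h\in F).\tag{9}$$
Taking $w=0$ and using (1), we obtain for every $i\le n$
$$\lambda_i(T_n)\le e^{C\varepsilon_i}\lambda_i .\tag{10}$$

*Lower bound.* Let $A$ be a large constant, and set
$$\tau=\frac{K^{d+1/2}\log n}n,\qquad w=\frac{A\tau^2}K,\qquad\eta=A(\varepsilon_i+\tau).$$
We have $\tau\lesssim\sqrt{\Delta_i}\log n+\varepsilon_i$. Hence $w,\eta\le1$ if the constant $c$ in the theorem is small in terms of $A$.

Take $\omega$ from Lemma 5, and let $\sigma=\omega\nu$ and $\lambda=\lambda_i^K(\sigma)$. By (1) and (2),
$$\lambda\ge(1-1/n)\,e^{-CA\tau^2}\lambda_i .$$

Let $E\subset\Pi_K$ be spanned by the first $i$ eigenvectors of $\|\cdot\|_\sigma^2$. Split $h\in E$ as $h'+h''$, where $h'$ collects the eigenvalues in $[\lambda,2\lambda]$ and $h''$ the larger ones. Then
$$\lambda\|h\|_{\mathcal H}^2\le\|h'\|_\sigma^2+\tfrac12\|h''\|_\sigma^2 .\tag{11}$$
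We apply (T5) to the functions $\sqrt\omega\,h$, with
$$N^2=\eta\|h'\|_\sigma^2+\|h''\|_\sigma^2 .$$
Put $\Lambda=K^d(w\vee\delta)^{-1/2}$. Proposition 6 for $h'$ and Lemma 5(3) for $h''$ give $\Psi\lesssim L/\eta+\Lambda$. Summing the first bound of Proposition 6 over the layers $\delta\asymp2^{-j}/K$, we get
$$\int\Lambda\,(h')^2d\sigma\lesssim K^{d+1/2}\Big(1+\sum_{j\ge0}2^{-j/2}(j+2)^2\Big)\|h'\|_\sigma^2\lesssim K^{d+1/2}\|h'\|_\sigma^2 .$$
Consequently
$$\frac{(v+\|\Psi\|_\infty)\log n}n\lesssim\Big(\frac L{\eta^2}+\frac{K^{d+1/2}}\eta+\frac{K^d}{\sqrt w}\Big)\frac{\log n}n\lesssim A^{-1/2}.$$
For $A$ large, the error in (T5) is therefore at most $N^2/2$. By (11), every $h\in E$ satisfies
$$\|h\|_{\nu_n}^2\ge\int\omega h^2d\nu_n\ge\Big(1-\frac\eta2\Big)\|h'\|_\sigma^2+\frac12\|h''\|_\sigma^2\ge\Big(1-\frac\eta2\Big)\lambda\|h\|_{\mathcal H}^2 .$$
So $\lambda_i(T_n)\ge(1-\eta/2)\lambda$. Together with (10), this proves the theorem. ∎

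### A.5 Proof of Proposition 7

Take a $cw$-net of the centres of the balls of radius $r$ contained in $\Omega$. This gives $O(n^{2d})$ balls. By (T1), each point of $\Omega_w$ lies in one of them at distance $\gtrsim w$ from its boundary. It therefore suffices to bound $p$ on the concentric ball $e^{-cw}B$, for each such ball $B$.

The proof of Lemma 5 applies with $B$ in place of $\Omega$, and then $B_x=B$ for all $x$. Normalize $p$ by $\max\omega p^2=1$, so that $|p|\le1$ on $e^{-cw}B$. The polynomial $P=q_{x^*}p$ has degree at most $K'=CK$. It satisfies $|P|\le1\wedge|p|$ on $B$ and $|P(x^*)|=1$. We must find a sample point in $B$ where $|P|\ge n^{-C}$.

Fix a $1/(2K')$-net of the hemisphere, and let $x$ correspond to the net point closest to the lift of $x^*$. Then $|P(x)|\ge1/2$. Let $m=\lceil\log n\rceil$, $\rho=bm/K'$ and $U=U(x,\rho)$, where $b$ is a small constant. By (T4) and Lemma 5(2),
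$$n\mu(U)\gtrsim n\rho^d\sqrt w\gtrsim b^d\sqrt A\,m^d .\tag{12}$$

Use exponential coordinates on the cap. By (T4), $P$ differs there from its Taylor polynomial $\tilde P$ of degree less than $m$ by at most $(bm)^m/m!\le(eb)^m$. A sample point conditioned to lie in $U$ has density $O(\rho^{-d})$ in these coordinates. By (T3), there is $c_0>0$, independent of $b$, such that $\{|\tilde P|>c_0^m/2\}$ has conditional probability at least $1/2$. Fix $b=c_0/(4e)$. On that set $|P|\ge c_0^m/4\ge n^{-C}$.

The sets $\{|\tilde P|>t\}$, with $\tilde P\in\Pi_m$, form a class of VC dimension $O(m^d)$. By the $\varepsilon$-net theorem [6], $M\ge Cm^d$ independent points meet all such sets of probability at least $1/2$, except on an event of probability $e^{-cM}$. By (12) and Chernoff's bound, the failure probability for a given $B$ and $x$ is at most $2\exp(-c\sqrt A\,m^d)$. For $A$ large, a union bound over the balls and over the net points satisfying (12) completes the proof. ∎

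### A.6 Proofs of Propositions 8 and 9

Both rest on the following interpolation lemma.

**Lemma 12.** *Let $Y_1,\dots,Y_M$ be independent, with densities at most $b/|Q|$ on a box $Q$, and let $y_0\in\mathbb R^d$. With probability at least $1-\alpha$, for every $I\subset\{1,\dots,M\}$ there is a polynomial $P$ with $P(y_0)=1$, with $P(Y_j)=0$ for $j\in I$, and with*
$$\deg P\le C|I|^{1/d},\qquad\log\sup_Q|P|\le C\big(M^{1/d}+\log(2M)\log(1/\alpha)\big).$$
*Here $C$ depends only on $d$ and $b$.*

*Proof.* For $1\le s\le M$ put $m=\lceil ds^{1/d}\rceil$. Let $\mathcal P_s=\{p\in\Pi_m:p(y_0)=0\}$, with the normalized $L^2(Q)$ norm. Its dimension is at least $s$, and $\|p\|\le\sup_Q|p|\le(m+1)^d\|p\|$. Set
$$\epsilon_s=\Big(\frac1{4db}\Big(\frac s{4eM}\Big)^2\alpha^{2/s}\Big)^m .$$

For each set $J$ with $|J|<s/2$, choose a unit vector $q_J\in\mathcal P_s$ that vanishes at $Y_j$ for $j\in J$ and depends only on those points. Let $I\supset J$ have $s$ elements. By (T3), the probability that $|q_J(Y_j)|\le\epsilon_s$ for all $j\in I\setminus J$ is at most $(s/4eM)^s\alpha$. There are at most $(2eM/s)^s$ pairs $(I,J)$. So with probability at least $1-\alpha$, none of these events occurs for any $s$.

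Now fix $I$ with $|I|=s$, and view evaluation at $Y_j$ as a vector $e_j\in\mathcal P_s$. Choose $J\subset I$ maximizing $\epsilon_s^{-|J|}\operatorname{vol}(e_j:j\in J)$, where the empty volume is $1$.

By maximality, each $e_j$ with $j\in I\setminus J$ is within $\epsilon_s$ of the span of those indexed by $J$. If $|J|<s/2$, this would be one of the excluded events. Hence $|J|\ge s/2$.

Also by maximality, each $e_j$ with $j\in J$ is at distance at least $\epsilon_s$ from the span of the others indexed by $J$. So $J$ has Lagrange polynomials $\ell_j\in\mathcal P_s$ of norm at most $1/\epsilon_s$. The polynomial $1-\sum_{j\in J}\ell_j$ equals $1$ at $y_0$ and vanishes at $Y_j$ for $j\in J$. The logarithm of its supremum on $Q$ is at most
$$Cs^{1/d}\log(2M/s)+C\log(1/\alpha).$$

Repeat the construction with $I\setminus J$, and multiply the resulting polynomials. The successive sizes satisfy $s_t\le2^{-t}|I|$. Summing the degrees and the logarithms gives the claim. ∎

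*Proof of Proposition 8.* For a small constant $\eta$, put
$$v=\eta^2(K^d/n)^2,\qquad s=\eta^{1/d}K\sqrt v .$$
Then $s^d=nv^{(d+1)/2}$ and $s\ge\eta^2\log^2n$. The constants $C$ below do not depend on $\eta$.

Condition on a point $X_j\notin\Omega_w$. Let $y$ be a nearest boundary point and $e$ the outer normal at $y$. Define
$$u(x)=|x-y|^2-2r\langle x-y,e\rangle .$$
The outer ball condition gives $\frac12|x-y|^2\le u(x)\le6$ on $\Omega$, and hence $2r|\langle x-y,e\rangle|\le u(x)$. Also $u(X_j)\le3w$.

Let $Q$ be a box centred at $y$, with half-side $v/(2r)$ in the normal direction and $\sqrt{2v}$ in the tangential directions. Each $x\in\Omega\setminus Q$ has $u(x)>v$ and lies in $(u(x)/v)\,Q$. The inner ball condition gives $\mu(Q)\asymp|Q|\asymp v^{(d+1)/2}$.

Except with probability $n^{-5}$, the box contains at most $Cs^d$ other sample points. Given their indices, they are independent with densities $O(1/|Q|)$. Apply Lemma 12 with $y_0=X_j$ and $\alpha=n^{-5}$, noting that $\log s\log n=o(s)$. For an integer $l$ with $s\le l\le Cs$, we obtain $P\in\Pi_l$ that equals $1$ at $X_j$, vanishes at the other sample points in $Q$, and is bounded by $e^l$ on $Q$. By (T2),
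$$|P|\le(6u/v)^l\qquad\text{on }\Omega\setminus Q .$$

Let $m=\lceil20/\sqrt v\rceil$, and let $\Phi(t)=V_m(t)/(m^2t)$ be the Fejér polynomial. It satisfies $0\le\Phi(t)\le1/(m^2t)$ on $(0,1]$, and $\Phi(t)\ge1/2$ when $m^2t\le1/4$. If $w/v$ is small enough, then
$$q_j=P\cdot\Big(\frac{\Phi(u/6)}{\Phi(u(X_j)/6)}\Big)^l$$
is bounded by $(72/400)^l$ on $\Omega\setminus Q$. So $q_j(X_j)=1$, and $|q_j|\le e^{-s}$ at every other sample point. The degree of $q_j$ is at most $Cs/\sqrt v=C\eta^{1/d}K$.

Fix $\eta$ so that this degree is at most $\kappa K$. Then fix $c_\kappa$ so small that (T2) also gives $\sup_\Omega|p|\le e^{s/2}\sup_{\Omega_w}|p|$ on $\Pi_K$. After a union bound over $j$, define
$$\mathcal Rp=\sum_{j:\,X_j\notin\Omega_w}p(X_j)\,q_j .$$
The error at each sample point is at most $ne^{-s/2}\sup_{\Omega_w}|p|$, and $ne^{-s/2}\le n^{-2}$. ∎

*Proof of Proposition 9.* We follow the scheme of invertibility via distance from [16]. Let $Q=[-1,1]^d$. By duality, it suffices to show that
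$$\xi(b):=\sup\Big\{\Big|\sum_{j\le M}b_jp(X_j)\Big|:p\in\Pi_k,\ \sup_Q|p|\le1\Big\}\ge e^{-C_\alpha k}$$
whenever $\max_j|b_j|=1$.

Apply Lemma 12 with $y_0=X_j$ and failure probability $M^{-2}$, for each $j$. Let $s=\lfloor\eta M\rfloor$, with $\eta$ a small constant. Then for each $j$ and each set $I\not\ni j$ of size $s$, some $P\in\Pi_k$ equals $1$ at $X_j$, vanishes at the points indexed by $I$, and is bounded by $e^{Ck}$ on $Q$.

For each $l$, choose $p_l\in\Pi_k$ with $\sup_Q|p_l|=1$ that vanishes at the other $M-1$ points and is independent of $X_l$. By (T3) and Markov's inequality, with probability at least $1-\alpha/2$, fewer than $s$ indices satisfy $|p_l(X_l)|\le(c\alpha)^k$.

Given $b$, take $j$ with $|b_j|=1$, and let $I$ index the next $s$ largest coordinates in absolute value. Some $l\in I$ has $|p_l(X_l)|>(c\alpha)^k$, so $|b_l|\le(c\alpha)^{-k}\xi(b)$. The same bound then holds for all coordinates outside $I\cup\{j\}$. Testing against $P$ gives
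$$1\le e^{Ck}\big(1+M(c\alpha)^{-k}\big)\,\xi(b).\qquad∎$$

### A.7 Proof of Theorem 2

Let $k=k(i)$ and $K=K(i)$.

*The left inequality.* If $K^{d+1}<n\log^2n$, then $\Delta_i\lesssim i\log^2n/n\le\varepsilon_i$, and (10) suffices.

Otherwise $K\asymp k\gtrsim n^{1/(d+1)}$. Let $F$ be as in A.4. For $h\in F$ we have $\|h\|_\nu^2\lesssim a_k\|h\|_{\mathcal H}^2$. So Lemma 4(3) gives $\kappa>0$ with
$$\|h_{\le\kappa K}\|_{\mathcal H}\le n^{-1}\|h\|_{\mathcal H}\qquad(h\in F).$$
Take $w$ and $\mathcal R$ from Proposition 8. Then $Kw\asymp\Delta_i$ and $w\lesssim\varepsilon_i$. For $h\in F$ put
$$f=D_{-w}h-\mathcal RD_{-w}h\in\Pi_K .$$
Above degree $\kappa K$ we have $f_{[m]}=e^{mw}h_{[m]}$. Therefore
$$\|f\|_{\mathcal H}\ge(1-1/n)\,e^{\kappa Kw}\|h\|_{\mathcal H}.$$
In particular $h\mapsto f$ is injective, and its image has codimension $i-1$ in $\Pi_K$. On the other hand, Proposition 8, (8) and (9) give
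$$\|f\|_{\nu_n}\le e^{C\varepsilon_i}\sqrt{\lambda_i}\,\|h\|_{\mathcal H}.$$
By the min–max principle, $\lambda_i^K(\nu_n)\le e^{C\varepsilon_i-c\Delta_i}\lambda_i$. We conclude with (1) and a union bound over $i$.

*The right inequality.* If $\sqrt{\Delta_i}\log n$ is below a small constant, Theorem 1 gives $\lambda_i(T_n)\ge\lambda_i/2$. For the remaining indices, $K\asymp i^{1/d}$ and $K\ge\log^2n$.

Suppose $i\le c_1n$, with $c_1$ small. Then Proposition 7 applies with $Kw\asymp\Delta_i$. By (1) and (2),
$$\lambda_i(T_n)\ge n^{-C}\lambda_i^K(\nu|_{\Omega_w})\ge\tfrac12n^{-C}e^{-C\Delta_i}\lambda_i .$$

Suppose finally $i>c_1n$, so that $\Delta_i\asymp k\asymp k(n)$. Apply Proposition 9 twice, with $M=\dim\Pi_{k(n)-1}$ and with $M=n$, each time at level $\alpha/3$. If $k<k(n)$, let $E=\Pi_k$, which lies in the span of the first family of Lagrange polynomials. If $k=k(n)$, let $E$ be the span of the second family.

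In both cases $E\subset\Pi_k$, $\dim E\ge i$, and $\sup_\Omega|p|\le e^{C_\alpha k}\|p\|_{\nu_n}$ on $E$. By parts 1 and 2 of Lemma 4,
$$\lambda_i(T_n)\ge e^{-C_\alpha k}a_k\gtrsim e^{-C_\alpha k}\lambda_i .\qquad∎$$

### A.8 Proof of Proposition 10

For the Gaussian kernel, $\mathcal H$ is the real part of the Fock space, with
$$\|f\|_{\mathcal H}^2=\frac\theta\pi\int_{\mathbb C}|f(z)|^2e^{-\theta|z|^2}dA(z),\qquad\|z^l\|_{\mathcal H}^2=\frac1{a_l}.$$
The functions $f=\pi_lu$ with $u$ entire form a subspace of codimension $l$.

*Part 1.* For real $x$, the function $f_x(z)=f(z+x)e^{-\theta xz-\theta x^2/2}$ has the same norm as $f$. By Jensen's formula, the mean of $\log|f_x|$ on $|z|=t$ is at least $l\log t+\log|u(x)g(x)|$. Hence
$$u(x)^2g(x)^2\le a_l\|f\|_{\mathcal H}^2 .$$
Integrate against $\pi_l^2\,d\sigma$ and use the min–max principle.

*Part 2.* Let $R^2=l/\theta$. Let $s_1=o(l)$ be the sum of the zeros of $\pi_l$, and $s_2\le l$ the sum of their squares. Define
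$$\Gamma(z)=\exp\Big(\frac{s_1z}{R^2}+\frac{s_2z^2}{2R^4}\Big).$$
Then $\Gamma\to1$ uniformly on $[-1,1]$. Let $z$ have modulus $t\ge R/2$ and argument $\varphi$. Expanding the logarithm gives
$$\log\Big|\frac{\Gamma\pi_l(z)}{z^l}\Big|=s_1\Big(\frac t{R^2}-\frac1t\Big)\cos\varphi+\frac{s_2}2\Big(\frac{t^2}{R^4}-\frac1{t^2}\Big)\cos2\varphi+O\Big(\frac1R\Big)=o(1)\big(1+|t-R|^2\big),\tag{13}$$
uniformly in $z$. Under the probability measure proportional to $|z|^{2l}e^{-\theta|z|^2}dA$, the variable $t-R$ is sub-Gaussian, uniformly in $l$.

For the upper bound, write the functions of the subspace as $f=\Gamma\pi_lu$. For $x\in[-1,1]$, Poisson's inequality shows that the mean of $|u|^2$ on $|z|=t$ is at least $\frac{t-1}{t+1}u(x)^2$. Integrate over $|t-R|\le A$, use (13), and let $A\to\infty$ slowly. This gives $a_l\|f\|_{\mathcal H}^2\ge(1-o(1))\,u(x)^2$. Hence $\lambda_{l+1}(\sigma)\le(1+o(1))\,a_l\beta_l$.

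For the lower bound, let $p_j=\pi_j/\sqrt{\beta_j}$ and use $\Gamma\Pi_l$ as a test space. By Cauchy–Schwarz,
$$\frac1{\lambda_{l+1}(\sigma)}\le(1+o(1))\,\frac\theta\pi\int|\Gamma|^2\sum_{j\le l}|p_j|^2e^{-\theta|z|^2}dA .$$
We have $\beta_j\le\beta_{j-1}$, and the zeros of consecutive $\pi_j$ interlace. So $|p_{j-1}/p_j|\le1/(t-1)$ for $t>1$. On $t\ge R/2$ the sum is therefore $(1+o(1))|p_l|^2$. By (13), this region contributes at most $(1+o(1))/(a_l\beta_l)$.

On $t\le R/2$ we use $|p_j|^2\le(t+1)^{2l}/\beta_l$ and $|\Gamma|\le e^{O(R)}$. This region contributes at most $\beta_l^{-1}(R/2)^{2l}e^{-l/4+O(R)}$. Since $1/a_l\ge R^{2l}e^{-l}$ and $e^{3/4}<4$, this is $o(1/(a_l\beta_l))$. ∎

### A.9 Proof of Proposition 11

Let $\chi_n$ be the uniform law on the grid $\xi_j=-1+(2j-1)/n$, $1\le j\le n$. Its orthogonal polynomials are the discrete Chebyshev polynomials [20, §2.8], for which
$$\frac{\beta_l(\chi_n)}{\beta_l(\mu)}=\prod_{m=1}^l\Big(1-\frac{m^2}{n^2}\Big).$$
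So the stated limit holds for $\chi_n$. It remains to show that $\log G_i(\mu_n)-\log G_i(\chi_n)=o(n^{2/3})$. The estimates below hold with probability tending to one. Put
$$M=\lfloor n^{2/5}\rfloor,\qquad\eta=\frac{\sqrt M\log n}n,\qquad J=\Big[-1+\frac{2M}n,\ 1-\frac{2M}n\Big].$$

*Rescaling.* The $M$ smallest and the $M$ largest order statistics $X_{(j)}$ are within $\eta$ of the corresponding $\xi_j$. Apply the increasing affine map that sends $[X_{(M)},X_{(n-M+1)}]$ onto $J$, and call the images $Y_1<\dots<Y_n$. The slope is $1+O(\eta)$, so $\log G_i$ changes by $O(i^2\eta)=o(n^{2/3})$. The middle $n-2M$ points now form a uniform sample on $J$.

*Moving the extreme points.* Let $Z_j=\xi_j$ for the $2M$ extreme indices, and $Z_j=Y_j$ otherwise. Let $\zeta_n$ be the empirical measure of the $Z_j$. For the empirical measure of any points $x_1,\dots,x_n$, the Cauchy–Binet formula reads
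$$G_i=n^{-i}\sum_{|I|=i}\ \prod_{j<l\text{ in }I}(x_j-x_l)^2 .$$
Passing from $Y$ to $Z$ thus changes $\log G_i$ by at most
$$2\sum_{j<l}\Big|\log\frac{Y_l-Y_j}{Z_l-Z_j}\Big| .$$
All gaps in both configurations exceed $n^{-3}$. Every interval of length $\eta$ contains $O(n\eta)$ of the $Y_l$, and $|Y_j-Z_j|\lesssim\eta$.

Fix an extreme index $j$. The $O(n\eta)$ points within $C\eta$ of $Y_j$ contribute $O(\log n)$ each. Every other point contributes $O(\eta/|Y_l-Y_j|)$. The total over all extreme $j$ is
$$O(Mn\eta\log n)=O(n^{3/5}\log^2n)=o(n^{2/3}).$$

*Comparison in the bulk.* The measures $\zeta_n$ and $\chi_n$ agree outside $J$. Apply Lemma 5 with $K=i$ and $\Omega_w=J$, and put $L=i/\sqrt w\asymp n^{29/30}$. For $p\in\Pi_i$ let $S=\max\omega p^2$. The interval $U$ in (4) contains $\gtrsim n/L$ grid points, so
$$\sup_Jp^2\le S\lesssim L\|p\|_{\chi_n}^2 .$$

Let $x\in J$. Bernstein's inequality on $B_x$ bounds the $j$-th derivatives of $q_x$ and of $q_xp/\sqrt S$ at $x$ by $C_jL^j$. Since $q_x(x)=1$, Leibniz's rule and induction give $|(p^2)^{(j)}|\le C_jL^jS$ on $J$. The Euler–Maclaurin formula for the midpoint rule, with remainder of order $32$, yields
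$$\Big|\int_Jp^2d(\chi_n-\mu)\Big|\lesssim S\Big(\frac L{n^2}+\Big(\frac Ln\Big)^{32}\Big)\lesssim\Big(\frac Ln\Big)^2\|p\|_{\chi_n}^2 .$$
The matrix Bernstein inequality for the uniform sample on $J$, with $N=\|\cdot\|_{\chi_n}$, gives
$$\Big|\int_Jp^2d(\zeta_n-\mu)\Big|\lesssim\sqrt{\frac{L\log n}n}\,\|p\|_{\chi_n}^2 .$$
Hence $\|p\|_{\zeta_n}^2=(1+o(1))\|p\|_{\chi_n}^2$ uniformly on $\Pi_i$. It follows that $\log G_i(\zeta_n)-\log G_i(\chi_n)=o(i)$. ∎

### A.10 Proof of Theorem 3

Every subsequence has a further subsequence along which Proposition 11 holds almost surely for all rational $t$. We fix such a subsequence. We also fix a realization for which these limits hold and $\mu_n\to\mu$ weakly.

Let $\sigma$ be a measure on $[-1,1]$ with at least $n$ support points in $(-1,1)$. Write its recurrence as $\pi_{l+1}=(x-b_l)\pi_l-c_l\pi_{l-1}$, with $c_0=0$. The Geronimus relations [18, Theorem 13.1.7] provide $\alpha_0,\dots,\alpha_{2n-2}\in(-1,1)$, each a continuous function of finitely many moments, such that
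$$4c_{l+1}=(1-\alpha_{2l-1})(1-\alpha_{2l}^2)(1+\alpha_{2l+1}),\qquad2b_l=(1-\alpha_{2l-1})\alpha_{2l}-(1+\alpha_{2l-1})\alpha_{2l-2},$$
where $\alpha_{-1}=-1$. Put $S_m(\sigma)=-\sum_{j=0}^m\log(1-\alpha_j^2)$, which is nondecreasing in $m$. For $1\le l<n$,
$$4^l\beta_l(\sigma)=2\beta_0(\sigma)\,(1+\alpha_{2l-1})\,e^{-S_{2l-2}(\sigma)}.\tag{14}$$

Let $\sigma$ be $e^{-sx^2}\mu_n$ or $e^{-sx^2}\mu$, with $0\le s\le\theta$, and let $i=\lfloor tn^{2/3}\rfloor$ with $t$ rational. We have $4^l\beta_l(\mu)\asymp1$, and the weight changes $\log G_i$ by at most $\theta i$. So Proposition 11 and (14) give $\sum_{1\le l<i}S_{2l-2}(\sigma)=O(i)$.

By monotonicity, and since $t$ is arbitrary, $S_m(\sigma)=O(1)$ whenever $m=O(n^{2/3})$, uniformly in $s$. In particular $S_\infty(\nu)<\infty$. In this range the $\alpha_j$ stay away from $\pm1$, and
$$\sum_{j\le m}|\alpha_j|=O(\sqrt m).\tag{15}$$

This has two consequences. First, the zeros of $\pi_l$ sum to $\sum_{j<l}b_j=O(\sqrt l)$. Second,
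$$-\frac d{ds}\log G_i(\sigma)=\sum_{l<i}(c_l+c_{l+1}+b_l^2)=\frac i2+O(\sqrt i).$$
Integrating over $s\in[0,\theta]$, we see that Proposition 11 also holds for the pair $\nu_n,\nu$.

Define $\varphi_n(t)=S_{2\lfloor tn^{2/3}\rfloor}(\nu_n)$. By (14) and (15), the last statement reads
$$\int_0^t\varphi_n(u)\,du\longrightarrow t\,S_\infty(\nu)+\frac{t^4}{12}.$$
The functions $\varphi_n$ are nondecreasing, so $\varphi_n(t)\to S_\infty(\nu)+t^3/3$ for every $t>0$. Moreover $S_m(\nu_n)\to S_m(\nu)$ for each fixed $m$.

Now take any sequence of indices $i=l+1\le n$. After passing to a subsequence, one of three cases occurs.

- *The index is constant.* Then $\lambda_i(T_n)\to\lambda_i$, because $\mu_n\to\mu$ weakly and the kernel is continuous.
- *$l\to\infty$ and $l/n^{2/3}\to t\in[0,\infty)$.* By monotonicity, both $S_{2l-2}(\nu_n)$ and $S_{2l-1}(\nu_n)$ tend to $S_\infty(\nu)+t^3/3$. So $\alpha_{2l-1}\to0$, and (14) gives $\beta_l(\nu_n)/\beta_l(\nu)\to e^{-t^3/3}$. Proposition 10(2) applies to both measures, and $\lambda_i(T_n)/\lambda_i\to e^{-t^3/3}$.
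- *$l/n^{2/3}\to\infty$.* Then $S_{2l-2}(\nu_n)\to\infty$, so $\beta_l(\nu_n)/\beta_l(\nu)\to0$. Proposition 10 gives $\lambda_i(T_n)\le a_l\beta_l(\mu_n)\le e^\theta a_l\beta_l(\nu_n)$ and $\lambda_i\sim a_l\beta_l(\nu)$. The ratio tends to $0$.

In each case $\lambda_i(T_n)/\lambda_i-e^{-i^3/3n^2}\to0$. Taking $i$ to be the index at which the maximum in the theorem is attained completes the proof. ∎
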